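\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}

\def\hat{\widehat}
\def\tilde{\widetilde}
\def\Y{\mathcal{Y}}
\def\Real{\mathbb{R}}
\DeclareMathOperator{\spn}{span}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}

\begin{document}

\title{\bf Instrument Search with Nonignorable Nonresponse: Sharp Identifiability Thresholds for Single-Index Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
{\bf Abstract}
\end{center}

A search for a nonresponse instrument can succeed only if the data distinguish the truth from a wrong instrument paired with a wrong outcome model. We study when they do. We assume that the $p$ covariates are continuous, that all functions are smooth, and that the outcome depends on the covariates through an unknown scalar index and an unknown family of densities. We compare explanations of the data whose instruments truly predict the outcome. For every positive propensity, they agree with the truth on the direction of the index, unless the family is locally an exponential family of low rank. The largest rank at which this can fail is exactly $3$ when instruments are covariates, and exactly $\max(p+1,2p-3)$ when instruments may be arbitrary nonlinear directions. For linear indices and covariate instruments, the exceptions are exactly the families with a locally quadratic log likelihood, such as the normal. Under explicit conditions on the propensity, the instruments themselves are identified, and a rank criterion consistently selects covariate instruments and variables without any parametric model. For linear indices with a nonzero third-order signal and relevant candidate instruments, we give an explicit estimator of the index direction that is $\sqrt N$-consistent uniformly over a smoothness class. It needs only one valid candidate and keeps its rate when it selects an invalid one.

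\section{Introduction}

Let $Y$ be an outcome, $R$ the indicator that $Y$ is observed, and $X$ a vector of $p$ fully observed covariates. Write $p(y|x)$ for the conditional density of $Y$ and $\pi(y,x)=P(R=1|Y=y,X=x)$ for the propensity. Apart from the distribution of $X$, the observed data determine only the product
\begin{equation}\label{eq:f}
f(y,x)=p(y|x)\,\pi(y,x).
\end{equation}
When nonresponse is nonignorable, the usual way of separating the two factors is an instrument, or shadow variable: a covariate that enters $p(y|x)$ but not $\pi(y,x)$. Identification and estimation with a given instrument are well developed \citep{tang,dh,wsk,zs,mt}, as is model selection \citep{fs}.

Several methods search for the instrument. \citet{csf} assume a parametric outcome model, \citet{wsf} a parametric propensity, and \citet{zws} a semiparametric propensity with an instrument that is a linear function of $X$. \citet{cmb} test a candidate with the help of an additional variable that shifts the response rate. Our starting point is \citet{cs}, who select the instrument, the variables and a parametric outcome model together, leaving the propensity nonparametric.

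Selecting all three together raises a prior question. Can a wrong instrument and a wrong outcome model compensate for each other exactly, so that they give the same $f$? When they can, no procedure is consistent under both descriptions. In linear instrumental variable regression, the analogous difficulty is commonly removed by assuming that most candidates are valid \citep{kang}. Here only one valid instrument is assumed.

We study this question in the model
\begin{equation}\label{eq:index}
p(y|x)=q\{y,m(x)\},
\end{equation}
where the real function $m$ and the family of densities $q$ are both unknown. Model \eqref{eq:index} contains generalized linear and additive models, nonparametric regression with independent errors, and transformation models. In particular, the choices between linear and quadratic terms, between $Y$ and $\log Y$, and between logit and probit are all choices within \eqref{eq:index}.

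Our main result concerns continuous covariates, smooth densities, and competing instruments that truly predict $Y$. It shows that only exponential families allow a wrong instrument to produce a wrong index, and it gives the exact largest rank of a family for which this can happen. The propensity is arbitrary, and no exceptional null set of distributions is removed. The normal linear model, used in the numerical work of \citet{cs}, is among the exceptions. A consistency theorem for instrument search in that model must therefore restrict the propensity or the covariate range.

The mathematics has two antecedents. The first is the theory of double translation manifolds and webs, due to Lie, Wirtinger, Blaschke and Bol; see \citet{chern} and \citet{little}. Our constant $3$ is the classical bound for the rank of a planar four-web, and $p+1$ is the ambient dimension in the classical theory of hypersurfaces that are sums of $p$ curves in two ways. In our problem only one curve is split off in each decomposition, and the remainder and the ambient dimension are unrestricted. To our knowledge the resulting threshold $\max(p+1,2p-3)$ is new. The second antecedent is nonlinear independent component analysis \citep{hst,lach}, which separates additive components under a joint linear independence condition on their derivatives. Our main theorem restricts one component only.

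Section 2 gives the thresholds and shows that they are sharp. Section 3 passes from the index to the instrument and the population. Section 4 gives a selection procedure, and Section 5 an estimator that does not rely on correct selection. Section 6 concludes. Proofs are in the Appendix.

\section{Identification of the Index}

Assume that $X$ has a positive density on a connected open set $\Omega\subset\Real^p$, $p\ge2$. The range $\Y$ of $Y$ is an open interval or a countable set; in the latter case integrals in $y$ are sums. A function of $(y,x)$ is called smooth if it and its $x$-derivatives of all orders are jointly continuous. For a vector field $v$ on $\Omega$, let $D_v=\sum_k v_k(x)\partial_k$, where $\partial_k=\partial/\partial x_k$. Linear independence of functions always refers to functions of $y$, with the other arguments fixed.

An \emph{explanation} of $f$ is a smooth quadruple $(q,m,\pi,v)$ satisfying \eqref{eq:f}--\eqref{eq:index}, $0<\pi\le1$, and
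\begin{equation}\label{eq:inst}
D_v\pi=0\ \text{ on }\Y\times\Omega,\qquad D_vm\ne0\ \text{ on a dense subset of }\Omega .
\end{equation}
Here $q(\cdot,t)$ is a positive probability density for each $t$ in an open interval containing $m(\Omega)$. We require that $\int q(y,t)\,dy=1$ can be differentiated twice under the integral sign and that the Fisher information is finite and positive.

We call $v$ an instrument. If $v$ is the $j$th coordinate vector $e_j$, then \eqref{eq:inst} says that $X_j$ is an instrument in the usual sense. Other constant vectors give linear instruments. A general $v$ covers situations in which every covariate enters the propensity. For example, if $\pi$ depends on $x$ through a scalar $h(x)$, and $\nabla m$ and $\nabla h$ are linearly independent, then $v=\|\nabla h\|^2\nabla m-(\nabla m\cdot\nabla h)\nabla h$ satisfies \eqref{eq:inst}.

Let $G(t)=\partial_t\log q(\cdot,t)$ be the score. It is nonzero with mean zero, while $G'(t)$ has negative mean. Hence
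\begin{equation}\label{eq:score}
G(t)\text{ takes both signs, and }G(t),G'(t)\text{ are linearly independent.}
\end{equation}
Define the \emph{rank} of the family by
\[
\rho(q)=\min_I\ \dim\spn\{G(t):t\in I\},
\]
where $I$ ranges over nonempty open intervals. Thus $\rho(q)\le n$ if and only if
\[
\log q(y,t)=T_0(y)+\sum_{i=1}^nT_i(y)\theta_i(t)
\]
on some interval. Finite rank means that $q$ is locally a possibly curved exponential family, with the normalizing constant included among the $n$ terms. One-parameter exponential families have rank $2$. A location family on $\Real$ has finite rank only if its score solves a linear differential equation with constant coefficients, and so extends to an entire function. The logistic and Student location families therefore have infinite rank.

In what follows $(q,m,\pi,v)$ is the true explanation, and a tilde marks a rival.

\begin{Theorem}\label{thm:main}
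Let $(q,m,\pi,v)$ and $(\tilde q,\tilde m,\tilde\pi,\tilde v)$ be explanations of the same $f$. Assume one of the following.
\begin{enumerate}
\item[(i)] $m$ and $\tilde m$ are affine, $v$ and $\tilde v$ are constant, and $G''$ vanishes identically on no interval.
\item[(ii)] $v$ and $\tilde v$ are constant, and $\rho(q)>3$.
\item[(iii)] $\rho(q)>\max(p+1,\,2p-3)$.
\end{enumerate}
Then $\nabla m$ and $\nabla\tilde m$ are linearly dependent at every point where $D_{\tilde v}m\neq0$.

If $\rho(q)=\infty$, the rival need not satisfy \eqref{eq:index}: for any positive smooth factorization $f=\tilde p\,\tilde\pi$ and smooth vector fields $\tilde v,\xi$ with $D_{\tilde v}\tilde\pi=0$ and $D_\xi\tilde p=0$, we have $(D_{\tilde v}m)(D_\xi m)=0$ on $\Omega$.
\end{Theorem}

Call $\tilde v$ \emph{relevant} if $D_{\tilde v}m\ne0$ on a dense set. A relevant $\tilde v$ truly predicts $Y$, but it may enter the true propensity in any way. For such a rival, Theorem \ref{thm:main} and continuity show that the two gradients are parallel everywhere. The two indices are then locally functions of each other on a dense open set, and they involve the same covariates.

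The last statement of the theorem supports the preference of \citet{cs} for the most compact model. When $\rho(q)=\infty$, no outcome model of any form that reproduces $f$ with a relevant instrument can omit a covariate on which $m$ depends.

The next result shows that all three conditions are sharp.

\begin{Theorem}\label{thm:sharp}
Let $p\ge2$. In each of the following cases there are a domain $\Omega$ and two explanations of the same $f$ such that, throughout $\Omega$, $D_{\tilde v}m\ne0$ and $\nabla m,\nabla\tilde m$ are linearly independent.
\begin{enumerate}
\item[(i)] $q=\tilde q$ is any given family with $G''=0$ on an interval, $m$ and $\tilde m$ are affine with all slopes nonzero, $v=e_1$ and $\tilde v=e_2$.
\item[(ii)] $q$ and $\tilde q$ are suitable location families of rank $3$, $v=e_1$ and $\tilde v=e_2$.
\item[(iii)] $q$ and $\tilde q$ are suitable location families of rank $\max(p+1,2p-3)$.
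\end{enumerate}
\end{Theorem}

For instance, on a bounded rectangle the models $N(x_1+x_2,1)$ with instrument $X_1$ and $N(2x_1+x_2/2,1)$ with instrument $X_2$ give identical observed data for suitable propensities. Knowing the parametric model, including its variance, does not help.

\section{Identification of the Instrument}

Two further ambiguities can occur even when $\rho(q)=\infty$. In both examples $\Omega$ is a small square and $w(y)>0$ is small enough to keep the propensities below one.

The first is an \emph{exchange}. If $f(y,x)=w(y)\,q(y,x_1)\,\tilde q(y,x_2)$, either of the last two factors can be the outcome density. Thus relevance cannot be omitted from Theorem \ref{thm:main}. It is, however, often automatic. At a point where $D_{\tilde v}m=0$ and $D_{\tilde v}\tilde m\ne0$,
\[
D_{\tilde v}\log\pi=D_{\tilde v}\log f=(D_{\tilde v}\tilde m)\,\tilde G(\tilde m),
\]
which takes both signs by \eqref{eq:score}. Hence every rival instrument is relevant when $\pi(y,x)=\Psi\{y,h(x)\}$ with smooth $h$ and $\Psi$, and $\Psi$ increasing in the scalar $h$.

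The second is a \emph{tilt}. We say that $\pi$ has a tilt if, on some open subset of $\Omega$,
\[
D_u\log\pi(y,x)=T(y)
\]
for a smooth vector field $u$ and a nonzero function $T$ that does not depend on $x$. For example, let $Y=X_1+X_2+\varepsilon$ with independent error and $\pi=w(y)e^{-x_2}$. Multiply the error density by $e^{\varepsilon}$ and renormalize, assuming light enough tails. This gives a second explanation, with propensity proportional to $w(y)e^{x_1-y}$. The index is unchanged, but the instrument is now $X_2$. Note that a nonconstant ignorable propensity has a tilt, with $T=1$.

Part (a) below says that, above the thresholds, exchanges and tilts are the only obstacles to finding the instrument. Part (b) covers families below the thresholds by drawing on the propensity instead. Its condition is a two-component version of the variability assumption of \citet{hst}.

\begin{Theorem}\label{thm:inst}
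For two explanations of the same $f$, assume either of the following.
\begin{enumerate}
\item[(a)] One of (i)--(iii) in Theorem \ref{thm:main} holds, $\tilde v$ is relevant, and $\pi$ has no tilt.
\item[(b)] $\pi(y,x)=\Psi\{y,h(x)\}$ with smooth $\Psi$ and scalar $h$, and $K=\partial_h\log\Psi>0$. On a dense subset of $\Omega$, the vectors $\nabla m,\nabla h$ are linearly independent and so are the functions $G(m),G'(m),K(h),K'(h)$.
\end{enumerate}
Then there is a positive function $g$ such that $\tilde p(y|x)=g(y)p(y|x)$ and $\tilde\pi(y,x)=\pi(y,x)/g(y)$. In particular, the two explanations have the same instruments, the same covariates in the outcome density, and the same covariates in the propensity. If the family $\{p(\cdot|x):x\in\Omega\}$ is complete, then $\tilde p=p$ and $\tilde\pi=\pi$.
\end{Theorem}

Completeness is the usual assumption for removing $g$ even when the instrument is known \citep{dh}. As an example, let $Y$ be continuous and
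\begin{equation}\label{eq:logit}
\pi(y,x)=\Psi_0\{\gamma y+h(x)\},\qquad\gamma\ne0,
\end{equation}
where $\Psi_0$ is the logistic or normal distribution function. If $\nabla m$ and $\nabla h$ are linearly independent on a dense set, then (b) holds for every $q$, including the normal family (see the Appendix). Only the true propensity has to be of the form \eqref{eq:logit}. The rival need not be, so the analyst does not have to know this form.

\section{Instrument and Variable Selection}

In this section $v=e_j$ for an unknown $j$. Put $L=\log f$ and $B=\log\pi$, and let subscripts on $L,B,m,h$ denote partial derivatives in $x$. Following \citet{cs}, we wish to select the predictors, the covariates in the propensity, and the nonredundant instruments:
\[
X_*=\{k:m_k\not\equiv0\},\qquad U=\{k:B_k\not\equiv0\},\qquad Z_*=X_*\setminus U .
\]
We use two conditions, which guard against exchanges and tilts respectively.
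\begin{enumerate}
\item[(C1)] For $k\notin X_*$ and every $x$, the function $B_k(\cdot,x)$ does not take both signs.
\item[(C2)] For $k\in X_*\cap U$, there are $l$ and a point $x$ with $m_k(x)\ne0$ at which $G(m),G'(m),B_k,B_{kl}$ are linearly independent.
\end{enumerate}
Condition (C1) is vacuous if all covariates are predictors. If $\rho(q)>3$, it suffices in (C2) that $B_k$ and $B_{kl}$ alone be linearly independent. Under \eqref{eq:logit}, both conditions hold for every $q$, provided $m_kh_k\not\equiv0$ for $k\in X_*\cap U$. These claims are verified in the Appendix.

If $k\in Z_*$, then $L_k=m_kG(m)$. So $L_k$ changes sign in $y$, and $L_k,L_{k1},\dots,L_{kp}$ span at most two dimensions. Both properties concern the observed data only. To test them, fix a compact window $\mathcal W=\Y_0\times\Omega_0\subset\Y\times\Omega$ and write
\[
[g_1,\dots,g_n]=\sup_{x\in\Omega_0}\ \sup_{y_1,\dots,y_n\in\Y_0}\big|\det\{g_a(y_b,x)\}_{a,b\le n}\big| .
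\]
Define a validation criterion and a sign criterion by
\[
\mathrm{VC}(k)=\max_{l,l'}\,[L_k,L_{kl},L_{kl'}],\qquad
\mathrm{SC}(k)=\sup_{x\in\Omega_0}\ \sup_{y,y'\in\Y_0}\{-L_k(y,x)L_k(y',x)\}.
\]
Let $\hat L$ be an estimator from a random sample of size $N$, and let $\lambda_N\to0$ be positive thresholds such that
\begin{equation}\label{eq:rate}
\max_{|\alpha|\le2}\ \sup_{\mathcal W}|\partial_x^\alpha(\hat L-L)|=o_p(\lambda_N).
\end{equation}
We have $L=\log f_1-\log f_X$, where $f_X$ is the density of $X$ and $f_1=ff_X$ is the subdensity of $(Y,X)$ on $\{R=1\}$. If these have continuous third derivatives near $\mathcal W$, standard kernel estimators converge in \eqref{eq:rate} at a polynomial rate \citep{hansen}, and one may take $\lambda_N=1/\log N$. With hats denoting substitution of $\hat L$, select
\begin{align*}
\hat Z_*&=\{k:\hat{\mathrm{VC}}(k)\le\lambda_N,\ \hat{\mathrm{SC}}(k)>\lambda_N\},\\
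\hat X_*&=\{k:[\hat L_i,\hat L_{ik}]>\lambda_N\text{ for some }i\in\hat Z_*\},\\
\hat U&=\{k\notin\hat Z_*:[\hat L_k]>\lambda_N\}.
\end{align*}

\begin{Theorem}\label{thm:select}
Assume that the true explanation has $v=e_j$ for some $j$ and satisfies (C1)--(C2). There is a finite subset of $\Y\times\Omega$, depending on the true distribution, such that for every window containing it and every $\hat L$ satisfying \eqref{eq:rate},
\[
P(\hat Z_*=Z_*,\ \hat X_*=X_*,\ \hat U=U)\to1\qquad\text{as }N\to\infty .
\]
\end{Theorem}

The procedure fits no outcome model and does not need completeness. It also decides which covariates in the propensity are predictors, a step for which \citet{cs} use a parametric model. Any method for a given instrument, such as the pseudo likelihood of \citet{zs}, can be applied afterwards. With probability tending to one, it returns the same value as it would with $Z_*$, $X_*$ and $U$ known.

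\section{Estimation When the Selection May Be Wrong}

Theorem \ref{thm:select} is a pointwise result, and a covariate with a small effect on the propensity may be mistaken for an instrument. For linear indices, the direction of the regression can be estimated in a way that is unaffected by such mistakes. We can also allow several indices. Let
\[
p(y|x)=q(y,\beta^\top x),
\]
where $q$ is unknown, positive and smooth, and $\beta$ is a $p\times r$ matrix with orthonormal columns, with $r<p$ known. The target is the projection $\Pi=\beta\beta^\top$. Let $\mathcal C\subset\{1,\dots,p\}$ be a set of candidate instruments.

Fix smooth functions $\phi_1,\dots,\phi_J$ supported in the interior of $\mathcal W$. Let $M_{kl}$ be the $J\times p$ matrix whose $i$th row is
\begin{equation}\label{eq:M}
\iint\phi_i\,\nabla^\top L_{kl}\,dy\,dx=-\iint L\,\nabla^\top\partial_k\partial_l\phi_i\,dy\,dx ,
\end{equation}
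and let $M_k$ be the $Jp\times p$ matrix obtained by stacking $M_{k1},\dots,M_{kp}$. Integration by parts is used here as in average derivative estimation \citep{hs}. Write $\sigma_i$ for the $i$th largest singular value and $\|\cdot\|$ for the spectral norm. For positive constants $c,\delta,C_0$, let $\mathcal P$ be the class of such models, with positive smooth propensity, that satisfy the following conditions.
\begin{enumerate}
\item[(D1)] For some unknown $j\in\mathcal C$, $\partial_j\pi\equiv0$ and $\sigma_r(M_{kj})\ge c$ for all $k\in\mathcal C$.
\item[(D2)] On a fixed neighborhood of $\mathcal W$, $f_1$ and $f_X$ are at least $2\delta$, and their partial derivatives of orders $0,\dots,p+1$ in the continuous variables are bounded by $C_0$.
\end{enumerate}
Since $\partial_j\pi\equiv0$, the matrix $M_{kj}$ does not involve the propensity. When $r=1$, its $i$th row is $\beta_j\beta_k\{\iint\phi_iG''(\beta^\top x)\,dy\,dx\}\beta^\top$. The bound in (D1) is thus a quantitative form of condition (i) of Theorem \ref{thm:main}, together with relevance of the candidates.

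Estimate $f_1$ and $f_X$ using a bounded, compactly supported kernel of order $p+1$ and bandwidth $N^{-1/(2p+2)}$, without smoothing in $y$ if $Y$ is discrete. Substitute $\hat L=\log\max(\hat f_1,\delta)-\log\max(\hat f_X,\delta)$ in the right side of \eqref{eq:M} to obtain $\hat M_k$. Let
\[
\hat k=\arg\min_{k\in\mathcal C}\sigma_{r+1}(\hat M_k),
\]
and let $\hat\Pi$ be the projection onto the first $r$ right singular vectors of $\hat M_{\hat k}$.

\begin{Theorem}\label{thm:root}
There is a constant $C$, not depending on $N$, such that
\[
\sup_{\mathcal P}E\|\hat\Pi-\Pi\|\le CN^{-1/2}.
\]
\end{Theorem}

All candidates but one may be invalid, and their effects on the propensity may be arbitrarily small. Tilts are allowed, so the instrument itself need not be identifiable. The reason is that every $M_k$ contains the block $M_{kj}$, which is free of the propensity. A candidate whose matrix is close to rank $r$ must therefore have nearly the right row space. By Theorem \ref{thm:sharp}(i), the normal linear model has no counterpart: there, no estimator of $\Pi$ is even consistent for all propensities.

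\section{Conclusion}

For smooth single-index outcomes and relevant instruments, an unknown instrument can lead to a wrong index only when the outcome family is locally exponential of low rank. We have found the exact limits for covariate instruments and for arbitrary nonlinear ones. The normal linear model is an unfavorable case, in which a successful search has to rely on further features such as the shape of the propensity.

Our results require continuous covariates, and the examples proving sharpness use bounded covariate regions. For nonlinear instruments we have established identification but no rate of estimation. The procedures of Sections 4 and 5 use multivariate smoothing, and we have not studied their finite-sample performance.

\section*{Appendix: Proofs}

Write $A=\log p(y|x)$, so that $L=A+B=\tilde A+\tilde B$. We regard these as maps from $x$ to functions of $y$. Finitely many functions of $y$ are linearly independent if and only if some determinant of their values is nonzero. Consequently, independence persists under small changes of $x$, and the coefficients of a smooth map in a smooth independent family are smooth, by Cramer's rule. Also, every linear functional on a finite-dimensional space of functions is a finite combination of evaluations.

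\begin{Lemma}\label{lem}
Let $g(t)$, $t\in I$, be a smooth family of functions of $y$, and let $F$ be a finite-dimensional space of functions. If $g(t),g'(t),\dots,g^{(n)}(t)$ are linearly dependent modulo $F$ for every $t\in I$, then on some subinterval the functions $g(t)$ span at most $n+\dim F$ dimensions.
\end{Lemma}

\begin{proof}
Let $k\le n$ be the largest integer for which $g,\dots,g^{(k-1)}$ are independent modulo $F$ at some point $t_0$. Near $t_0$, $g^{(k)}$ is a combination of these functions and a basis of $F$, with smooth coefficients that do not depend on $y$. Solving this linear differential equation for each $y$ gives $g(t)\in\spn\{g(t_0),\dots,g^{(k-1)}(t_0)\}+F$.
\end{proof}

Near a point where $D_vm\ne0$, the flow of $v/D_vm$ started on a level set of $m$ gives coordinates $(t,z)\in I\times W$. Here $I$ is an interval, $W$ is a ball in $\Real^d$ with $d=p-1$, $t=m$, and $v$ is a multiple of $\partial_t$. In these \emph{adapted coordinates}, $\partial_tA=G(t)$ and $B=H(z)$ for some smooth $H$.

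\begin{proof}[Proof of Theorem \ref{thm:main}.]
Suppose that $D_{\tilde v}m\ne0$ and $\nabla m,\nabla\tilde m$ are independent at some point. These conditions are open. By \eqref{eq:inst} we may work on an open set where they hold together with $D_vm\neq0$ and $D_{\tilde v}\tilde m\ne0$.

\emph{Cases (i) and (ii).} The operators $D_v$ and $D_{\tilde v}$ commute, so their product annihilates both $B$ and $\tilde B$. Therefore
\[
(D_vm)(D_{\tilde v}m)G'(m)+(D_vD_{\tilde v}m)G(m)
=(D_v\tilde m)(D_{\tilde v}\tilde m)\tilde G'(\tilde m)+(D_vD_{\tilde v}\tilde m)\tilde G(\tilde m).
\]
Move along a curve on which $\tilde m$ is constant and $m$ ranges over an interval. In case (i) the right side is constant and the left side is a fixed nonzero multiple of $G'(m)$. So $G''=0$ on that interval, a contradiction. In case (ii) the right side stays in a fixed two-dimensional space. Lemma \ref{lem} with $n=1$ gives $\rho(q)\le3$, again a contradiction.

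\emph{Case (iii).} The assumption is $\rho(q)>\max(d+2,2d-1)$. Use adapted coordinates and rescale $\tilde v$ so that $D_{\tilde v}=\partial_t+\zeta(t,z)\cdot\nabla_z$. Put $s=\tilde m$ and $a=D_{\tilde v}s$, so that $a\ne0$ and $\nabla_zs\ne0$. For $\xi,\eta\in\Real^d$, a subscript $\xi$ denotes the derivative $\xi\cdot\nabla_z$, and $H_{\xi\eta}=H_{\eta\xi}$ is the Hessian of $H$ evaluated at $(\xi,\eta)$. Applying $D_{\tilde v}$ to $\tilde A+\tilde B=A+B$ gives
\begin{equation}\label{eq:basic}
a\,\tilde G(s)=G(t)+H_\zeta .
\end{equation}

Let $V_z=\{H_\xi(z):\xi\in\Real^d\}$. Restrict $W$ to a neighborhood of a point where $\dim V_z$ is maximal, so that this dimension is constant. Since $\rho(q)>d+2$, Lemma \ref{lem} gives a point at which $G,G',G''$ are independent modulo $V_z$. After shrinking $I\times W$, this holds throughout.

\emph{Step 1: a formula for the Hessian.} Fix $z$, and let $\equiv$ denote equality modulo $V_z$. Such congruences may be differentiated in $t$. By \eqref{eq:basic},
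\[
\tilde G(s)\equiv G/a,\qquad s_t\,\tilde G'(s)\equiv G'/a-a_tG/a^2 .
\]
The last expression is not in $V_z$, so $s_t\ne0$. Put $\omega=\nabla_zs/s_t\neq0$. Differentiating \eqref{eq:basic} in a fixed direction $\xi$ gives $H_{\xi\zeta}\equiv a_\xi\tilde G(s)+as_\xi\tilde G'(s)$, that is,
\begin{equation}\label{eq:hess}
H_{\xi\zeta}\equiv(\omega\cdot\xi)\,G'+\frac{a_\xi-(\omega\cdot\xi)a_t}{a}\,G .
\end{equation}
Differentiate \eqref{eq:hess} in $t$ and then set $\xi=\zeta$. This shows that $H_{\zeta\zeta_t}$ equals $(\omega\cdot\zeta)G''$ modulo $V_z+\spn(G,G')$. On the other hand, \eqref{eq:hess} with $\xi=\zeta_t$ shows that $H_{\zeta_t\zeta}\in V_z+\spn(G,G')$. By symmetry of the Hessian, $\omega\cdot\zeta=0$. This holds for all $(t,z)$, so $a=s_t$ identically. The coefficient of $G$ in \eqref{eq:hess} is then $s_{t\xi}/s_t-s_\xi s_{tt}/s_t^2=\partial_t(\omega\cdot\xi)$. Suppressing $z$, we obtain
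\begin{equation}\label{eq:exact}
H_{\xi\,\zeta(t)}\equiv\partial_t\big[\{\omega(t)\cdot\xi\}\,G(t)\big]\qquad\text{for every fixed }\xi .
\end{equation}

\emph{Step 2: the $t$-derivatives of $\zeta$ lie in a hyperplane.} Fix $z$ and $t_0$. Let $\Lambda$ be a finite combination of evaluations that vanishes on $V_z$, $G(t_0)$ and $G'(t_0)$ and has $\Lambda G''(t_0)=1$. Formula \eqref{eq:exact} at $t_0$, with $\xi=\zeta(t)$, gives $\Lambda H_{\zeta(t)\zeta(t_0)}=0$ for every $t$. By symmetry and \eqref{eq:exact} at $t$, with $\xi=\zeta(t_0)$, the function
\[
t\mapsto\{\omega(t)\cdot\zeta(t_0)\}\,\Lambda G(t)
\]
has zero derivative. It vanishes at $t_0$, so it is zero. Since $\Lambda G(t)\sim(t-t_0)^2/2$, we have $\omega(t)\cdot\zeta(t_0)=0$ for all $t$ near $t_0$.

As $t_0$ was arbitrary, $\omega^{(i)}\cdot\zeta=0$ on $I$ for all $i\ge0$, where superscripts denote $t$-derivatives. The identity
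\[
\omega^{(i)}\cdot\zeta^{(l+1)}=\partial_t\{\omega^{(i)}\cdot\zeta^{(l)}\}-\omega^{(i+1)}\cdot\zeta^{(l)}
\]
and induction on $l$ show that every $\zeta^{(l)}$ is orthogonal to the nonzero vector $\omega$.

\emph{Step 3: the rank bound.} Let $k\ge0$ be the largest integer such that $\zeta,\dots,\zeta^{(k-1)}$ are independent at some point $(t_0,z_0)$. By Step 2, $k\le d-1$. Near that point $\zeta^{(k)}$ is a smooth combination of these vectors. Solving this differential equation in $t$ gives $\zeta(t,z)=\sum_{i<k}c_i(t,z)\zeta^{(i)}(t_0,z)$ with smooth $c_i$. Put $Q_i(z)=H_{\zeta^{(i)}(t_0,z)}(z)$. Then \eqref{eq:basic} becomes
\[
a\,\tilde G(s)=G(t)+\sum_{i<k}c_i(t,z)Q_i(z).
\]
Choose $\xi$ with $s_\xi(t_0,z_0)\ne0$. Let $F$ be the span of the $2k$ functions $Q_i(z_0)$ and $(Q_i)_\xi(z_0)$. For $z=z_0$ and $t$ near $t_0$, the last display and its derivatives in $\xi$ and $t$ give, modulo $F$,
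\[
a\tilde G\equiv G,\qquad a_\xi\tilde G+as_\xi\tilde G'\equiv0,\qquad a_t\tilde G+as_t\tilde G'\equiv G' .
\]
The first two relations make $\tilde G$ and $\tilde G'$ multiples of $G$ modulo $F$. By the third, so is $G'$. Lemma \ref{lem} yields $\rho(q)\le2k+1\le2d-1$, a contradiction.

\emph{Infinite rank.} Now let $\xi$ be the vector field in the last statement, and suppose $(D_{\tilde v}m)(D_\xi m)\ne0$ somewhere. We may assume that $D_vm\ne0$ there and use adapted coordinates. The local flow of $\xi$ preserves $\tilde A$, so $\spn(\partial_1\tilde A,\dots,\partial_p\tilde A)$ is constant along each flow line. It contains $S=D_{\tilde v}L=D_{\tilde v}\tilde A$. Hence $S,D_\xi S,\dots,D_\xi^pS$ are dependent at every point.

Fix $z_0$, and let $F$ be spanned by the partial derivatives of $H$ at $z_0$ of order at most $p+1$. On the line $z=z_0$, for $i\le p$,
\[
D_\xi^iS-(D_{\tilde v}m)(D_\xi m)^iG^{(i)}\in\spn(G,\dots,G^{(i-1)})+F .
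\]
Thus $G,\dots,G^{(p)}$ are dependent modulo $F$ on an interval, and $\rho(q)<\infty$ by Lemma \ref{lem}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}.]
It suffices to give a local identity $A+B=\tilde A+\tilde B$ with $D_vB=D_{\tilde v}\tilde B=0$. Normalizing constants of location densities can be absorbed in $B$ and $\tilde B$. On a small closed ball, subtracting the same large continuous function of $y$ from $B$ and $\tilde B$ makes both propensities at most one.

(i) Let $G''=0$ near $t_0$. For $x$ near $0$, put $m=t_0+\sum_kx_k$ and $\tilde m=m+x_1-x_2/2$. Then $\partial_1\partial_2(A-\tilde A)=G'(m)-G'(\tilde m)=0$. On a cube, $A-\tilde A$ is therefore a function free of $x_2$ minus a function free of $x_1$. Take these as $\tilde B$ and $B$.

(ii) First let $p=2$ and $\ell_\kappa(\varepsilon)=\varepsilon-\kappa\cosh\varepsilon$. For $c\in\Real$ and $u>0$, define $\tilde u>0$ by $\cosh\tilde u=2\cosh u$. Then
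\[
\ell_2(y-c-u)+\ell_2(y-c+u)=\ell_1(y-c-\tilde u)+\ell_1(y-c+\tilde u),
\]
because both sides equal $2(y-c)-4\cosh u\cosh(y-c)$. Put
\[
m=c+u,\qquad x_2=c-u,\qquad\tilde m=c+\tilde u,\qquad x_1=c-\tilde u .
\]
Since $d\tilde u/du=\tanh u/\tanh\tilde u\in(0,1)$, these four functions have pairwise independent differentials. So $(x_1,x_2)$ are local coordinates, and the four terms of the identity serve as $A,B,\tilde A,\tilde B$. On every interval, the scores of either family span $\spn(1,e^y,e^{-y})$. For $p>2$, add covariates on which nothing depends.

(iii) The case $p=2$ is contained in (ii). For $p=3$, take $x$ near a point with distinct coordinates and fix a small $\tau\ne0$. Let $s_i$ be the root of $\prod_k(s-x_k)=\tau$ near $x_i$. Then $\prod_i(y-s_i)=\prod_i(y-x_i)-\tau$. The triples $(y-x_i)$ and $(y-s_i)$ thus have the same elementary symmetric functions $E_1,E_2$, while $E_3$ is smaller by $\tau$ for the second. The sum of fourth powers of a triple is $E_1^4-4E_1^2E_2+2E_2^2+4E_1E_3$, so
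\[
-\sum_{i=1}^3(y-x_i)^4=-\sum_{i=1}^3\{(y-s_i)^4+4\tau(y-s_i)\}.
\]
Take the terms with $i=1$ as $A$ and $\tilde A$, with $m=x_1$, $v=e_1$, $\tilde m=s_1$ and $D_{\tilde v}=\partial/\partial s_1$. The map $x\mapsto s$ is $C^1$-close to the identity, so $D_{\tilde v}m\ne0$. By implicit differentiation, $\partial s_1/\partial x_2$ is a nonzero multiple of $(s_1-x_1)(s_1-x_3)\ne0$, so the gradients are independent. The scores of either family span the polynomials of degree at most three, giving rank $4$.

For $p\ge4$, put $n=p-2$, $x=(t,c,z_1,\dots,z_n)$ and $\ell_\pm(\varepsilon)=\pm\varepsilon-\sum_{k=1}^n\cosh(k\varepsilon)$. Let $m=t$, $\tilde m=2c-t$ and $\tilde z_k=z_k+2\sinh\{k(t-c)\}$. The addition formula for $\cosh$ gives
\[
\ell_+(y-m)+\sum_{k=1}^nz_k\sinh\{k(y-c)\}
=\ell_-(y-\tilde m)+2(y-c)+\sum_{k=1}^n\tilde z_k\sinh\{k(y-c)\}.
\]
Take the first term on each side as $A$ and $\tilde A$. Let $D_v$ be differentiation in $t$ with $(c,z)$ fixed, and $D_{\tilde v}$ differentiation in $t$ with $(c,\tilde z)$ fixed. Then $D_vm=D_{\tilde v}m=1$, $D_{\tilde v}\tilde m=-1$, and the gradients are independent. The scores of either family span $\spn(1,e^{\pm y},\dots,e^{\pm ny})$, of dimension $2p-3$.
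\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:inst}.]
Let $\Delta=\tilde A-A=B-\tilde B$. It suffices to show that $\nabla\Delta=0$ on a dense set. Continuity and connectedness then give $\Delta=\log g(y)$. Since $\int\{g(y)-1\}p(y|x)\,dy=0$ for all $x$, completeness gives $g=1$.

(a) By Theorem \ref{thm:main}, $\nabla m$ and $\nabla\tilde m$ are dependent everywhere. Near a point where $D_vm$ and $D_{\tilde v}m$ are nonzero, use adapted coordinates and rescale $\tilde v$ as before. Then $\tilde m$, and hence $\Delta$, depends on $t$ alone. The equation $D_{\tilde v}\tilde B=0$ reads $H_{\zeta(t,z)}(z)=\Delta'(t)$. If $\Delta'(t_0)\ne0$, the vector field $D_u=\zeta(t_0,z)\cdot\nabla_z$ exhibits a tilt with $T=\Delta'(t_0)$. Hence $\Delta'=0$.

(b) Put $a=D_{\tilde v}\tilde m$, $b=D_{\tilde v}m$ and $c=D_{\tilde v}h$, so that
\[
S:=D_{\tilde v}L=a\tilde G(\tilde m)=bG(m)+cK(h).
\]
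Work on the dense open set where $a\ne0$ and the independence conditions hold. As $\tilde G$ takes both signs and $K>0$, we have $b\ne0$. The first derivatives of $S$ lie in $\spn(\tilde G,\tilde G')$, and this space contains the nonzero element $S$ of $\spn(G,K)$. So they span at most one dimension modulo $\spn(G,K)$. But modulo $\spn(G,K)$ we have $D_\xi S\equiv b(D_\xi m)G'+c(D_\xi h)K'$. This forces $c=0$.

Thus $a\tilde G=bG$, which says that $D_{\tilde v}\Delta=0$. Differentiate $a\tilde G=bG$ in a direction $\xi$ with $D_\xi\tilde m=0$. This makes $b(D_\xi m)G'$ a multiple of $G$, so $D_\xi m=0$ by \eqref{eq:score}, and $D_\xi\Delta=0$. Such directions together with $\tilde v$ span $\Real^p$.
\end{proof}

\begin{proof}[Verification of the examples in Sections 3 and 4.]
Under \eqref{eq:logit}, $K(h)=(\Psi_0'/\Psi_0)(\gamma y+h)>0$. If these functions spanned finitely many dimensions for $h$ in an interval, then $\Psi_0'/\Psi_0$ would solve a linear differential equation with constant coefficients on an interval, and would be entire. It has complex poles for both links. By Lemma \ref{lem}, for each $t$ the functions $K(h),K'(h)$ are therefore independent modulo $\spn\{G(t),G'(t)\}$ for a dense set of $h$. The map $(m,h)$ is open where $\nabla m,\nabla h$ are independent, so $G,G',K,K'$ are independent on a dense subset of that region. This gives condition (b).

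In Section 4, $B_k=h_kK$ gives (C1). Since $h_j=0$, the gradients of $m$ and $h$ are independent on the nonempty open set where $m_jm_kh_k\neq0$. Then $B_{kk}=h_k^2K'+h_{kk}K$ gives (C2) with $l=k$.

Finally, let $\rho(q)>3$, and let $B_k,B_{kl}$ be independent at a point where $m_k\neq0$. We may assume $m_j\ne0$ there. As $x_j$ varies, $B_k$ and $B_{kl}$ stay fixed while $m$ covers an interval. Lemma \ref{lem} with $F=\spn(B_k,B_{kl})$ and $n=1$ gives (C2).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:select}.]
First take all suprema over $\Y\times\Omega$. If $k\in Z_*$, then $L_k=m_kG$, so $\mathrm{VC}(k)=0$, and $\mathrm{SC}(k)>0$ by \eqref{eq:score}. If $k\notin X_*$, then $L_k=B_k$. In this case $\mathrm{SC}(k)\le0$ by (C1), and $[L_k]>0$ exactly when $k\in U$.

If $k\in X_*\cap U$, the point in (C2) can be chosen with $m_j\ne0$. There $L_{kj}=m_{kj}G+m_km_jG'$ is a nonzero element of $\spn(G,G')$. Modulo this span, $L_k$ and $L_{kl}$ equal $B_k$ and $B_{kl}$, and so are independent. Hence $\mathrm{VC}(k)>0$ and $[L_k]>0$.

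For $i\in Z_*$, each determinant in $[L_i,L_{ik}]$ is $m_i^2m_k$ times the corresponding determinant of $(G,G')$. It is zero if $k\notin X_*$, and it is somewhere nonzero if $k\in X_*$ and $i=j$.

The population rules with threshold zero thus return $Z_*$, $X_*$ and $U$. Each of the finitely many strict inequalities is witnessed by finitely many points, so the same is true for any window containing those points. By \eqref{eq:rate}, every criterion is estimated with error $o_p(\lambda_N)$. Since $\lambda_N\to0$, the result follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:root}.]
Let $\epsilon=\max_k\|\hat M_k-M_k\|$. The function $L_j=\partial_jA$ depends on $x$ only through $\beta^\top x$. Hence $M_j=M_j\Pi$, and $M_{kj}=M_{jk}=M_{kj}\Pi$ for every $k$. In particular $\sigma_{r+1}(M_j)=0$, so
\[
\|\hat M_{\hat k}(I_p-\hat\Pi)\|=\sigma_{r+1}(\hat M_{\hat k})\le\sigma_{r+1}(\hat M_j)\le\epsilon .
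\]
Orthogonal projections of equal rank satisfy $\|\hat\Pi-\Pi\|=\|\Pi(I_p-\hat\Pi)\|$. Since $M_{\hat kj}$ is a block of rows of $M_{\hat k}$, condition (D1) gives
\[
c\,\|\hat\Pi-\Pi\|\le\|M_{\hat kj}(I_p-\hat\Pi)\|\le\|M_{\hat k}(I_p-\hat\Pi)\|\le2\epsilon .
\]

It remains to show that $E\epsilon=O(N^{-1/2})$ uniformly over $\mathcal P$. Let $g$ be $f_1$ or $f_X$, and let $b=N^{-1/(2p+2)}$. By (D2), for large $N$ and uniformly on the window, $\hat g$ has bias $O(b^{p+1})=O(N^{-1/2})$ and variance $O\{(Nb^{p+1})^{-1}\}=O(N^{-1/2})$. Since $2\delta\le g\le C_0$,
\[
\Big|\log\max(\hat g,\delta)-\log g-\frac{\hat g-g}{g}\Big|\le C_1(\hat g-g)^2
\]
for a constant $C_1$ depending only on $\delta$ and $C_0$.

Each entry of $\hat M_k-M_k$ is a difference of two integrals $\int\psi\{\log\max(\hat g,\delta)-\log g\}$, with $\psi$ fixed, bounded and supported in the window. The quadratic remainder has expectation $O(N^{-1/2})$. The linear term $\int(\psi/g)(\hat g-g)$ is an average of $N$ independent, uniformly bounded variables, and its mean is $O(N^{-1/2})$. Its expected absolute value is therefore also $O(N^{-1/2})$. Small $N$ are covered by $\|\hat\Pi-\Pi\|\le1$.
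\end{proof}

\end{document}
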